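# Trimming Outliers in Crowdsourced Ranking on Every Comparison Graph: A Polylogarithmic Oracle Inequality in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust ranking from paired comparisons is naturally posed as least squares with an $\ell_0$ penalty on the outliers. This problem is NP-hard, and the guarantees for its iterative solvers rest on restricted isometry conditions that incomplete and imbalanced data need not satisfy. We give a randomized polynomial-time algorithm that needs no condition on the graph or the data. Its objective value is at most the global minimum of the same problem with the penalty multiplied by a polylogarithmic factor. The residual term carries the constant one. As a result, Least Trimmed Squares can be solved within $1+\varepsilon$ by trimming $\mathrm{polylog}(N)/\varepsilon$ times more of the $N$ comparisons. Under Gaussian noise, the algorithm attains the fast rate of exact $\ell_0$ minimization on every graph, up to polylogarithmic factors and without knowing the number of outliers. The main tool is an unbiased rounding of random graph potentials that preserves both the sparsity of their jumps and the energy of their smooth part.

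## 1 Introduction

Quality of Experience (QoE) is measured by asking people, and paired comparisons are among the easiest questions for them to answer. Crowdsourcing supplies such answers cheaply, and HodgeRank [2] turns them into scores by least squares. The experimenter, however, controls neither which pairs are compared nor how carefully. The comparison graph may be very irregular, and some answers are grossly wrong.

Huber-LASSO [3] detects these outliers with an $\ell_1$ penalty, at the price of a bias. Xu et al. [1] proposed the $\ell_0$ penalty instead, related it to Least Trimmed Squares (LTS) [4], and studied two alternating procedures, iHT and iLTS. They proved that both locate the outliers under conditions like the Restricted Isometry Property (RIP). These conditions can fail for a single outlier in a highly connected graph. This leaves a basic question: how much of the accuracy of the nonconvex estimator is available in polynomial time on an arbitrary graph?

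For general regression designs the answer is discouraging. Greedy and thresholding methods lose a restricted condition number in sparsity [5, 6], and this loss is essentially necessary under a small-set expansion hypothesis [7]. Under standard complexity assumptions, even a factor $2^{\log^{1-\delta}N}$ is out of reach [8, 9], and the fast statistical rate of $\ell_0$ minimization cannot be matched by efficient sparse estimators [10].

More is known on graphs. Without noise, removing the fewest comparisons is a problem of unique games type. Region growing loses a logarithmic factor on such problems [11, 15], and constant factors are excluded under the Unique Games Conjecture [12]. With noise the loss is a truncated quadratic, for which metric labeling bounds grow polynomially with the truncation level [13]. Fan and Guan [14] obtained efficient $\ell_0$ oracle inequalities for a different graph problem, in which a piecewise-constant signal is observed at the vertices.

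In this paper we solve the noisy problem up to a polylogarithmic factor in the penalty alone. Our contributions are the following.

1. We propose iterative Group Trimming (iGT), which satisfies an $\ell_0$ oracle inequality with leading constant one on every input.
2. We derive guarantees for LTS, outlier detection and score estimation that need no RIP-like condition.
3. We prove the rounding theorem behind iGT. It handles all jump sizes together, without multiplying the losses of successive scales.

## 2 METHODOLOGY

We first recall the model, then state the algorithm and its guarantees, and finally describe the rounding. All proofs are in the appendix. Inputs are rational. In running times, exact uniform and exponential samples, and arithmetic and floor operations on them, have unit cost.

### 2.1 Robust Ranking

The items are the vertices of a multigraph $G$ whose $N\ge2$ edges are the comparisons. Let $X$ be its gradient matrix, so that $(Xs)_e=s_p-s_q$ when $e$ compares $p$ with $q$. The model of [1] is
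$$Y=Xs^*+E^*+\mathbf N^*,\tag{1}$$
where $E^*$ is a sparse vector of outliers and $\mathbf N^*$ is noise. Up to a factor $1/2$, the estimator of [1] solves
$$\min_{s,E}\ \|Y-Xs-E\|_2^2+\lambda\|E\|_0 .\tag{2}$$

Let $H=X(X^TX)^\dagger X^T$ and $\Pi=I-H$. For a set $F$ of comparisons, put
$$\mathrm{RSS}(F)=\min_s\sum_{e\notin F}(Y-Xs)_e^2,\qquad \mathrm{gain}(F)=\mathrm{RSS}(\emptyset)-\mathrm{RSS}(F).$$
Problem (2) minimizes $\mathrm{RSS}(F)+\lambda|F|$. LTS minimizes $\mathrm{RSS}(F)$ subject to $|F|\le K$.

Throughout, $C$ is a sufficiently large absolute constant, and
$$M=20N^3,\quad L=\lceil C\log M\rceil,\quad B=L^{23},\quad\beta=L^{55},\quad\gamma_0=200\beta^2,\quad\gamma=L^{112}.$$

### 2.2 iGT with Unknown $K$

Outliers can mask one another: a group may have a large gain although none of its members does. We therefore trim groups, using the following oracle.

**Proposition 1 (Group oracle).** *Given an instance with at most $N$ comparisons and an integer power $\kappa$ of $4$, one can in expected polynomial time either*

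- *find a nonempty set $F$ with $\mathrm{gain}(F)\ge\kappa|F|/\gamma_0$, or*
- *certify that $\mathrm{gain}(F)\le\kappa|F|$ for all $F$.*

A crude first pass makes the guarantees independent of the outlier magnitudes.

**Proposition 2 (Initialization).** *Given $\delta>0$, one can find in polynomial time a set $F_0$ with $\mathrm{RSS}(F_0)\le N^3\delta^2$. If some score vector fits all but $K$ comparisons within $\delta$, then $|F_0|=O(K\log N)$.*

> **Algorithm 1: iterative Group Trimming (iGT)**
>
> **Input:** $Y$ and $\lambda>0$.
>
> **Initialization:** Let $F=F_0$ from Proposition 2 with $\delta^2=\gamma\lambda$. Let $\kappa_0$ be the least power of $4$ that is at least $\gamma_0\lambda$.
>
> **For** $j=L,L-1,\dots,0$: apply Proposition 1 to $G-F$ with $\kappa=4^j\kappa_0$, add the returned group to $F$, and repeat until the oracle certifies.
>
> **Return** a least squares fit $\hat s$ on $G-F$, and the vector $\hat E$ equal to $Y-X\hat s$ on $F$ and to $0$ elsewhere.

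**Theorem 1 (Oracle inequality for iGT).** *For every $G$, $Y$ and $\lambda>0$, Algorithm 1 runs in expected polynomial time, and its output always satisfies*
$$\|Y-X\hat s-\hat E\|_2^2+\lambda\|\hat E\|_0\ \le\ \min_{s,E}\Big\{\|Y-Xs-E\|_2^2+\gamma\lambda\|E\|_0\Big\},$$
*where $\gamma=O(\log^{112}N)$.*

**Remark 1.** In particular, iGT approximates (2) within a factor $\gamma$. That weaker statement would give no statistical guarantee. With noise variance $\sigma^2$ and $\lambda\asymp\sigma^2\log N$, the optimum is typically of order $N\sigma^2$, so discarding every comparison is already an $O(\log N)$-approximation. The constant one on the residual is what allows the noise to cancel.

**Remark 2.** Letting $\lambda\to0$ recovers the noiseless problem. Hence, under the assumptions of [12] and [8] respectively, $\gamma$ cannot be made constant, and the theorem does not extend to general matrices $X$.

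### 2.3 LTS with Known $K$

**Corollary 1.** *Given $K\ge1$ and $0<\varepsilon\le1$, one can find in expected polynomial time a set $F$ with*
$$|F|\le 4\gamma K/\varepsilon,\qquad \mathrm{RSS}(F)\le(1+\varepsilon)\min_{|F'|\le K}\mathrm{RSS}(F').$$

### 2.4 Consistency of iGT

Let $\theta_k=\max_{|F|\le k}\|H_{F,F}\|_2$. The analysis of iHT in [1] assumes $\theta_{3K}<1/2$.

**Theorem 2 (Fast rate and sparsistency).** *In model (1), let $\|E^*\|_0=K$ and $\mathbf N^*\sim\mathcal N(0,\sigma^2I)$, and take $\lambda\ge64\sigma^2\log N$. On every graph, with probability at least $1-1/N$,*
$$\|\hat E\|_0\le3\gamma K,\qquad\|\Pi(\hat E-E^*)\|_2^2\le3\gamma\lambda K .$$
*On the same event,*
$$\|(X\hat s+\hat E)-(Xs^*+E^*)\|_2^2\le\|H\mathbf N^*\|_2^2+3\gamma\lambda K .$$
*If also $\theta_{4\gamma K}<1$, then $\|\hat E-E^*\|_2^2\le3\gamma\lambda K/(1-\theta_{4\gamma K})$, and every outlier whose square exceeds this bound is detected.*

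**Remark 3.** The term $\|H\mathbf N^*\|_2^2$ is the error of least squares on data without outliers. The condition $\theta_k<1$ says only that removing $k$ comparisons never disconnects a component. It is imposed on larger sets than the condition of [1], but it tolerates any imbalance. For example, take a path of $\ell$ bundles of $k$ parallel comparisons, and join its ends by one more comparison. Then $\theta_k<1$, whereas $\theta_1\ge\ell/(\ell+k)$.

The scores are nearly optimal for each graph and each pair of items. Let $\mathcal R_k(p,q)$ be the largest effective resistance between $p$ and $q$ that can result from removing at most $k$ comparisons.

**Theorem 3 (Score estimation).** *Let $K\ge1$ and $\nu>0$. Suppose $\|E^*\|_0\le K$ and $\|\mathbf N^*\|_2\le\nu$, and take $\lambda=\nu^2/(\gamma K)$. Then for all $p,q$,*
$$|(\hat s_p-\hat s_q)-(s_p^*-s_q^*)|\le3\nu\sqrt{\mathcal R_{3\gamma K}(p,q)} .$$
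*Every estimator, efficient or not, has worst-case error at least $\nu\sqrt{\mathcal R_K(p,q)}$ under these assumptions.*

### 2.5 Rounding Random Potentials

A group with large gain corresponds to a potential that jumps on few edges and has little energy elsewhere. We search over the moments of random potentials.

Consider a graph with at most $M$ vertices and $M$ edges. Write $\nabla_et=t_p-t_q$ for $e=pq$. Let $D=\lceil\log_BM\rceil$, and for $0\le j\le D$ put
$$b_j=B^{j+1},\qquad\eta_j(x)=\min\{1,\,2^{L(|x|/b_j-1)}\}.$$
These functions satisfy
$$\eta_j(x)\ge\mathbf 1\{|x|\ge b_j\},\qquad|\eta_j'|\le L\eta_j/b_j,\qquad\eta_j(x+y)\le2\eta_j(x)\ \text{ for }|y|\le b_j/L.\tag{3}$$

The *moment vector* of a random potential $t$ with values in $[0,M]$ consists of
$$m(p)=\mathbb Et_p,\quad z_e=\mathbb P(|\nabla_et|>1),\quad v_e=\mathbb E\min\{(\nabla_et)^2,1\},\quad h_j(c,p)=\mathbb E\eta_j(t_p-t_c).$$
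For all vertices $c,p$ and both orientations of each edge $e=pq$, it obeys
$$\begin{gathered}0\le m\le M,\qquad0\le z\le v\le1,\qquad0\le h\le1,\\ h_j(p,p)=2^{-L},\qquad h_j(c,q)\le2h_j(c,p)+z_e .\end{gathered}\tag{4}$$
Put $\bar z_e=z_e+L2^{-L}$ and $\bar v_e=v_e+L2^{-L}$.

**Theorem 4 (Unbiased rounding).** *There is an expected polynomial-time procedure that takes any rational vector $(m,z,v,h)$ satisfying (4) and either rejects or accepts it.*

*On rejection, it returns a violated linear inequality of bit length $\mathrm{poly}(M)$ that holds for all moment vectors.*

*On acceptance, it returns a potential $\tau$ with $\|\tau-m\|_\infty\le2LBM$ and $\mathbb E[\tau\mid\text{accept}]=m$. For each edge there is a decomposition $\nabla_e\tau=J_e+S_e$ with*
$$\mathbb P(\text{accept},\,J_e\ne0)\le\beta\bar z_e,\qquad\mathbb E[S_e^2\,\mathbf 1_{\text{accept}}]\le\beta\bar v_e .$$

**Remark 4.** Rounding $m$ to a coarse grid makes the jumps sparse, but puts them on edges that should stay smooth. We separate the two kinds of variation by comparing $t_p$ with its values at landmark vertices. The landmarks must themselves be chosen using rounded potentials, so the construction is recursive. The key property is that replacing a landmark of resolution $B^{j+1}$ disturbs the output only at scale $B^j$. This saving of a factor $B$ makes the recursion contract.

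Several ingredients are borrowed: greedy selection [5], alternation between rounding and cutting planes [18], clustering with memoryless radii [16], and a common sliding radius [17]. The staircase map in Lemma 1 builds on systematic sampling [20]. The deduction of Theorem 2 from Theorem 1 is a standard model selection argument [21].

## 3 DISCUSSION

We report no experiments. The exponents have not been optimized, and the oracle uses the ellipsoid method, so iGT is not a practical competitor to iHT or iLTS at the sample sizes in [1].

The results concern what polynomial time can achieve. For general designs, poor conditioning creates a gap between efficient sparse estimators and exhaustive search. For paired comparisons, the gap is at most a polylogarithmic factor in the number of trimmed samples. Determining the best factor, and attaining it with a fast iterative method, remain open.

## 4 CONCLUSIONS

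We gave a polynomial-time algorithm for $\ell_0$-penalized robust ranking that loses nothing in the residual and only a polylogarithmic factor in the penalty. It applies to every comparison graph and does not need the number of outliers. The statistical benefits of nonconvex outlier detection are therefore available, up to such factors, without restricted isometry.

## A Proofs

The symbol $\lesssim$ hides absolute constants that do not depend on $C$. We take $C$ large enough that $L$ exceeds these constants, $D+1\le L$, and $2^L\ge M^4L^{200}$. We use two published facts.

**Ellipsoid method [19].** Suppose each query point is answered either by a violated rational inequality of polynomial bit length or by an instruction to stop. Then in polynomial time the method is either stopped or proves that the returned inequalities have no common solution.

**Region growing [15].** Given nonnegative edge lengths with sum at most $k$, one can remove $O(k\log N)$ edges in polynomial time so that every remaining component has a rooted spanning tree of radius at most $1/4$.

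### Proof of Proposition 1

Rescale $Y$ so that $\kappa=1$, and put $r=\Pi Y$. Then
$$\mathrm{gain}(F)=\max_{\mathrm{supp}\,x\subseteq F}\ 2\langle r,x\rangle-\|\Pi x\|_2^2.\tag{5}$$
If some $|r_e|\ge1$, return $\{e\}$, whose gain is at least $r_e^2$. Otherwise $\|r\|_1\le N$.

Let $Q=4N$. Replace each comparison $e$ by a path of $Q^2$ *soft* edges and one *jump* edge $e'$, all oriented like $e$. On this graph, run the ellipsoid method over $(m,z,v,h)$ and a real variable $K$, starting from (4) and
$$1\le K\le N,\qquad z=0\text{ on soft edges},\qquad\sum v\le2K,\qquad\sum_er_e\nabla_{e'}m\ge QK.\tag{6}$$

*A good group gives a feasible moment vector.* Suppose $\mathrm{gain}(F)>|F|$, and put $K=|F|$. A maximizer $x$ in (5) has $\langle r,x\rangle=\|\Pi x\|_2^2=\mathrm{gain}(F)$. Rescale it so that $u=\Pi x$ has $\|u\|_2^2=K$. Then $\langle r,x\rangle\ge K$.

Write $x-u=Xs$. On each component of $G-F$, the range of $s$ has length at most $\|u\|_1\le N$. Shift each component into $[0,N]$ and redefine $x=u+Xs$. This preserves $u$, $\langle r,x\rangle$ and the inclusion $\mathrm{supp}\,x\subseteq F$.

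Let $t=Qs$ on the items. Along the path of $e$, give $t$ the increment $-u_e/Q$ on each soft edge and $Qx_e$ on $e'$. After a global shift, $t$ takes values in $[0,M]$. The moments of this deterministic potential satisfy (6). Thus, if the ellipsoid method proves infeasibility, we may certify that no good group exists.

*Answering a query.* At a point satisfying (4) and (6), apply Theorem 4. A rejection supplies a cut. On acceptance, put $\hat x_e=\nabla_{e'}\tau/Q$ if $|\nabla_{e'}\tau|>1$, and $\hat x_e=0$ otherwise.

Suppose acceptance has probability at least $1/2$. Unbiasedness gives
$$\mathbb E[\langle r,\hat x\rangle\mid\text{accept}]\ge K-\|r\|_1/Q\ge3K/4 .$$
Let $\Omega=\|\hat x\|_0+\|\Pi\hat x\|_2^2$. Compare $\hat x$ with the gradient of $\tau/Q$ on the items. Cauchy–Schwarz along each path gives
$$\|\Pi\hat x\|_2^2\le1+2\sum_{\text{soft}}(\nabla\tau)^2 .$$
Also $\mathbb P(\text{accept},\hat x_e\ne0)\le\beta(\bar z_{e'}+\bar v_{e'})\le2\beta\bar v_{e'}$.

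On a soft edge, $J\neq0$ has probability at most $\beta L2^{-L}$, while $|\nabla\tau|\le5LBM$ always. By the choice of $L$, all terms containing $2^{-L}$ contribute $O(1)$ in total. Hence $\mathbb E[\Omega\mathbf 1_{\text{accept}}]\le5\beta K$, and $\mathbb E[\Omega\mid\text{accept}]\le10\beta K$.

The variable $Z=\langle r,\hat x\rangle-\Omega/(20\beta)$ therefore has conditional mean at least $1/4$. It is bounded above by $\mathrm{poly}(N)$, so it is positive with probability at least $1/\mathrm{poly}(N)$. In that case $\hat x\ne0$, and substituting $\hat x/(20\beta)$ in (5) gives
$$\mathrm{gain}(\mathrm{supp}\,\hat x)\ge\|\hat x\|_0/(200\beta^2).$$

Whatever the acceptance probability, each trial thus yields a cut or a good group with probability at least $1/\mathrm{poly}(N)$. We repeat until it does, and stop when a good group appears. ∎

### Proof of Proposition 2

For $k=0,1,\dots,N$, run the ellipsoid method on edge lengths $z\ge0$ with $\sum z_e\le k$. At a query point, apply region growing and also remove the at most $4k$ edges longer than $1/4$. Each remaining non-tree edge closes a cycle of length at most $3/4$.

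If the signed sum of $Y$ around one of these cycles exceeds $N\delta$ in absolute value, return the cut requiring that cycle to have length at least $1$. Otherwise stop. Fitting $Y$ exactly on the trees then leaves residuals of at most $N\delta$ on the remaining edges.

For any $s$, the indicator of $\{e:|(Y-Xs)_e|>\delta\}$ satisfies all these cuts. So the procedure stops with $k\le K$. ∎

### Proof of Theorem 1

Each successful oracle call removes a comparison, so there are at most $N+L+1$ calls.

Let $F^*$ minimize $\mathrm{RSS}(F)+\gamma\lambda|F|$, and let $K=|F^*|$. Its fit has squared residuals at most $\gamma\lambda$ outside $F^*$, since otherwise one more removal would improve it. Hence $|F_0|\lesssim LK$.

Let $d_j=\mathrm{RSS}(F)-\mathrm{RSS}(F^*)$ at the end of phase $j$, and let $d_{L+1}$ be its initial value. Since $\mathrm{RSS}(F\cup F^*)\le\mathrm{RSS}(F^*)$, the certificate gives
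$$d_j\le4^j\kappa_0K .$$
This also holds for $j=L+1$. For $K\ge1$ it follows from $\mathrm{RSS}(F_0)\le N^3\gamma\lambda$, and for $K=0$ from $F_0=F^*=\emptyset$.

If phase $j$ removes $n_j$ comparisons, then $\lambda n_j\le4^{-j}(d_{j+1}-d_j)$. Summing by parts,
$$d_0+\lambda\sum_jn_j\le3\sum_{j=1}^L4^{-j}d_j+4^{-L}d_{L+1}\le4(L+1)\kappa_0K .$$
Since $\kappa_0\le4\gamma_0\lambda$, we obtain $d_0+\lambda|F|\le O(L^{111})\lambda K\le\gamma\lambda K$. ∎

### Proof of Corollary 1

Let $U$ be the LTS optimum. All nonzero values of RSS lie in $[2^{-P},2^P]$, where $P$ is polynomial in the input length. Run iGT for all powers of two $\lambda$ between $\varepsilon2^{-P}/(4\gamma K)$ and $2^P$. Return the best output that trims at most $4\gamma K/\varepsilon$ comparisons.

If $U>0$, some run has $\varepsilon U/2\le\gamma\lambda K\le\varepsilon U$, and Theorem 1 gives both bounds. If $U=0$, a run with $\gamma\lambda K<2^{-P}$ has zero residual and trims at most $\gamma K$ comparisons. ∎

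### Proof of Theorem 2

Let $P_F$ project onto the span of the columns of $\Pi$ indexed by $F$. We have $\mathbb E\exp(\|P_F\mathbf N^*\|_2^2/4\sigma^2)\le2^{|F|/2}$. By Markov's inequality and a union bound, with probability at least $1-1/N$,
$$\|P_F\mathbf N^*\|_2^2\le16\sigma^2|F|\log N\quad\text{for all }F.$$

Put $d=\Pi(\hat E-E^*)$ and $F=\mathrm{supp}\,\hat E\cup\mathrm{supp}\,E^*$. The residual of iGT is $\Pi\mathbf N^*-d$. Apply Theorem 1 with $E=E^*$ and the best $s$, and cancel $\|\Pi\mathbf N^*\|_2^2$:
$$\|d\|_2^2+\lambda\|\hat E\|_0\le2\langle\mathbf N^*,d\rangle+\gamma\lambda K\le\tfrac12\|d\|_2^2+\tfrac\lambda2(\|\hat E\|_0+K)+\gamma\lambda K .$$
Thus $\|d\|_2^2+\lambda\|\hat E\|_0\le3\gamma\lambda K$.

The prediction error is the orthogonal sum $H\mathbf N^*+d$. Finally, $|F|\le4\gamma K$ implies $\|d\|_2^2\ge(1-\theta_{4\gamma K})\|\hat E-E^*\|_2^2$. ∎

### Proof of Theorem 3

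Theorem 1 bounds the residual norm by $\sqrt2\nu$ and $\|\hat E\|_0$ by $2\gamma K$. Outside $F=\mathrm{supp}\,\hat E\cup\mathrm{supp}\,E^*$, the vector $X(\hat s-s^*)$ therefore has norm at most $3\nu$. The upper bound follows because the effective resistance in $G-F$ is
$$\sup\{(w_p-w_q)^2:\|(Xw)_{F^c}\|_2\le1\}.$$

For the lower bound, take any $|F|\le K$ and any $w$ with $\|(Xw)_{F^c}\|_2\le\nu$. The data $Y=0$ are consistent with both $s^*=w$ and $s^*=-w$. One of these forces an error of at least $|w_p-w_q|$. ∎

### Proof of Theorem 4

#### Step 1. A staircase map

Take at most $L$ weights $w_i\in[0,1]$ and independent uniform offsets $o_0,o_i\in[0,1]$. Define
$$\Gamma(y_0,(y_i))=\int_0^1\Big\lfloor o_0+y_0+\sum_iw_i\big(\lfloor u+o_i+y_i\rfloor-o_i\big)\Big\rfloor\,du .$$

**Lemma 1.** *Fix the inputs and let $0\le\delta\le1$.*

(a) *$\mathbb E\Gamma=y_0+\sum w_iy_i$ and $|\Gamma-\mathbb E\Gamma|\le L+1$.*

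(b) *Moving $y_0$ by $\delta$ changes $\Gamma$ by at most $1$. The probability of a change is at most $(L+1)\delta$.*

(c) *Moving one $y_i$ by $\delta$ changes $\Gamma$ by at most $\delta$. The probability of a change is at most $w_i(1+L\delta)$.*

(d) *Almost surely $\Gamma$ is locally affine in $(y_i)$. Its derivative in $y_i$ is $1$ with probability $w_i$, and $0$ otherwise.*

*Proof.* Part (a) follows from $\int_0^1\lfloor u+x\rfloor du=x$ and $|\lfloor u+x\rfloor-x|\le1$.

As a function of $u$, the inner sum has a step of height $w_i$ at the point $-o_i-y_i\bmod1$. These points are independent and uniform, and the sum takes at most $L+1$ values. Shifting a fixed argument of the outer floor by $\ell\le1$ changes that floor by at most $1$, and does so with probability $\ell$ over $o_0$. This proves (b).

In (c), the argument shifts by $w_i$ on an arc of length $\delta$ in $\mathbb R/\mathbb Z$ and is unchanged elsewhere. The other steps and the point $0$ divide this arc into at most $1+L\delta$ pieces in expectation. Take a union bound over the pieces.

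In (d), the steps are almost surely distinct and interior. The derivative in $y_i$ is the jump of the integrand at the $i$th step. ∎

#### Step 2. Trees of staircases

Consider a rooted tree in which each node has at most $L$ children, written $\alpha i$. The root has *scale* at most $D$, the scale drops by one from parent to child, and the leaves have scale $-1$. Each node has a value $f_\alpha$ and a mass $a_\alpha$. We assume:

**(T)** A child's mass is at most its parent's. For each non-root $\alpha$, the masses of its descendants at any one scale sum to at most $3L^2a_\alpha$.

Nodes of mass zero will always have value zero, and their terms are omitted. At a leaf put $T_\alpha=f_\alpha/a_\alpha$. At a node of scale $j\ge0$ put $g_\alpha=f_\alpha-\sum_if_{\alpha i}$ and
$$T_\alpha=B^j\,\Gamma\Big(\frac{g_\alpha}{a_\alpha B^j},\Big(\frac{T_{\alpha i}}{B^j}\Big)_i\Big),\qquad w_i=\frac{a_{\alpha i}}{a_\alpha}.\tag{7}$$
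Different nodes use independent offsets. Let $a$ be the root mass.

**Lemma 2.**

(a) *At scale $j$, $\mathbb ET_\alpha=f_\alpha/a_\alpha$ and $|T_\alpha-f_\alpha/a_\alpha|\le2LB^j$.*

*Now change the outputs at one scale $j$ by amounts $\Delta_\alpha$, keeping the higher $g_\alpha$ fixed. Suppose the old and new outputs are independent of the higher offsets. Let $\Delta$ be the resulting change at the root.*

(b) *$\mathbb E\Delta^2\lesssim L^4\sum_\alpha(a_\alpha/a)\,\mathbb E\Delta_\alpha^2$.*

(c) *If all $|\Delta_\alpha|\le B^{j+1}/L^2$, then $\mathbb P(\Delta\ne0)\lesssim\sum_\alpha(a_\alpha/a)\,\mathbb P(\Delta_\alpha\ne0)$.*

*Proof.* Part (a) follows inductively from Lemma 1(a), since $(L+1)B^j+2L^2B^{j-1}\le2LB^j$. For the other parts, condition on the old and new outputs at scale $j$.

For (c), make the changes one at a time. By Lemma 1(c), a change never grows as it moves upward. It passes through each ancestor with conditional probability at most $w_i(1+1/L)$. The product of these bounds is at most $3a_\alpha/a$.

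For (b), move all outputs linearly from their old to their new values. The root output is Lipschitz along this segment. At any fixed point of the segment, its derivative is almost surely $\sum A_\alpha\Delta_\alpha$, where $A_\alpha\in\{0,1\}$ is the product of the derivatives on the path from $\alpha$ to the root. Conditionally on all offsets off that path, Lemma 1(d) gives $\mathbb EA_\alpha=a_\alpha/a$.

Let $\omega$ be a sibling of a node on this path. Let $n_\omega$ count the nodes of scale $j$ in its subtree whose derivative product up to $\omega$ equals $1$. This count depends only on offsets off the path, and $\mathbb En_\omega\le3L^2$ by (T). There are at most $L^2$ such siblings, and $\sum_{\alpha'}A_{\alpha'}\le1+\sum_\omega n_\omega$. By Cauchy–Schwarz,
$$\mathbb E\Big(\sum A_\alpha\Delta_\alpha\Big)^2\le\sum_\alpha\Delta_\alpha^2\,\mathbb E\Big[A_\alpha\sum_{\alpha'}A_{\alpha'}\Big]\lesssim L^4\sum_\alpha\frac{a_\alpha}a\Delta_\alpha^2 .$$
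Integrate along the segment, using Fubini's theorem and Jensen's inequality. ∎

#### Step 3. Targets and landmarks

Fix the input vector and an order on the vertices. For *levels* $1\le i\le L$ put $\mu_i=2^{-i}$.

For each level $i$ and scale $0\le j\le D$, draw independent radii $\rho_c=2+\mathrm{Exp}(1)$. Say that $c$

- *reaches* $p$ if $h_j(c,p)\le\mu_i(\rho_c+2)$;
- *covers* $p$ if $h_j(c,p)\le\mu_i(\rho_c-1)$.

Every vertex covers itself. Let $\mathcal C_{ij}(p)$ consist of the vertices that reach $p$ and are not preceded by a vertex covering $p$.

By memorylessness, a reaching vertex covers with probability at least $e^{-3}$. Hence $\mathbb P(|\mathcal C_{ij}(p)|>L)\le(1-e^{-3})^L$. With probability at least $1/2$, all these sets have size at most $L$ and all radii are at most $L$. Resample until this holds, and fix the radii.

We round several functions $f$, called *targets*:

| Target | Function $f$ | Root scale $k$ | First level $i_0$ | Root mass $a$ |
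|---|---|---|---|---|
| main | $m$ | $D$ | $1$ | $1$ |
| auxiliary $(i,j,c)$ | $(b_j/L)\,h_j(c,\cdot)$ | $j-1$ | $i$ | $B\mu_i$ |

The main target uses all vertices and edges. The domain of target $(i,j,c)$ is $\{p:h_j(c,p)\le3L\mu_i\}$, and its edges are those inside the domain with $z_e\le\mu_i$. For every target we add a loop with $z=v=0$ at each vertex of its domain.

We process the auxiliary targets in increasing order of $j$, and the main target last. Step 4 produces for each target a random function $T$ on its domain with
$$|T-f/a|\le2LB^k.\tag{8}$$

Once the functions $T_{ijc}$ are available, define the *landmark* $c_{ij}(p,R)$ for $R\in[0,1]$. It is the first $c$ whose domain contains $p$ and which passes the test
$$LB^{-j}T_{ijc}(p)\le\rho_c+R.\tag{9}$$
By (8), the left side is within $1$ of $h_j(c,p)/\mu_i$. So covering vertices pass, and passing vertices reach. Therefore $c_{ij}(p,R)$ exists and lies in $\mathcal C_{ij}(p)$. As $R$ increases it only moves earlier in the order, so it changes fewer than $L$ times.

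For the current target, let $\Sigma(p,R)$ be the array of landmarks $c_{ij}(p,R)$ with $i_0\le i\le L$ and $0\le j\le k$. These have already been constructed.

For an edge $e=pq$ of the target, $[0,1]$ splits into at most $2L^3$ intervals on which both $\Sigma(p,R)$ and $\Sigma(q,R)$ are constant. On each interval, pass from the first array to the second by replacing one entry at a time. All arrays encountered are the *arrays of $e$*.

Each entry $c_{ij}$ of such an array comes from an endpoint $p_{ij}\in\{p,q\}$. Define the linear form
$$\epsilon_{ij}=h_j(c_{ij},p_{ij})+z_e .$$
At the input vector,
$$\epsilon_{ij}\le(L+2)\mu_i+z_e.\tag{10}$$

#### Step 4. A linear program supplies the trees

For each array we need a tree of root scale $k$, with children indexed by $i_0,\dots,L$. We first construct its values and masses from a genuine random potential $t$, holding the arrays fixed. This will yield inequalities valid for every moment vector.

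The target has the form $f(p)=\mathbb E\Phi(t_p)$, where $\Phi(x)=x$ or $\Phi(x)=(b_j/L)\eta_j(x-t_c)$. In both cases $|\Phi'|\le1$.

Call entry $(i,j)$ *open* if $i=i_0$ or $|t_{c_{ij}}-t_{c_{i-1,j}}|>3b_j$. Its window is
$$W_{ij}=[t_{c_{ij}}-4Lb_j,\ t_{c_{ij}}+4Lb_j)$$
if it is open, and is empty otherwise. Give the root the set $I_\alpha=\mathbb R$. For $\alpha$ of scale $j\ge0$, put
$$I_{\alpha i}=(I_\alpha\cap W_{ij})\setminus\bigcup_{i'<i}W_{i'j}.$$
The root has value $f$. For the other nodes, with $\sup\emptyset=0$, put
$$f_\alpha(p)=\mathbb E\int_{I_\alpha\cap(-\infty,t_p]}\Phi'(x)\,dx,\qquad a_\alpha=\mathbb E\sup_{I_\alpha}|\Phi'| .$$
The following inequalities hold for each edge $e=pq$ and each of its arrays.

**(L1)** *Each non-root node of scale $j$ has $0\le a_\alpha\le1$ and $|f_\alpha|\le8LB^{j+2}a_\alpha$. Condition (T) holds below the root.*

Indeed, such a node lies in one window of length $8Lb_{j+1}$. The at most $L^2$ windows cut the line into at most $3L^2$ intervals. The sets at one scale are disjoint unions of these intervals, so at most $3L^2$ of them are nonempty.

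**(L2)** *For $i>i_0$,*
$$\sum_{\alpha\text{ of scale }j}a_{\alpha i}\le3L^2(\epsilon_{ij}+\epsilon_{i-1,j}).$$
*For an auxiliary target with center $c$, child $i$ of the root has mass at most $2h_{k+1}(c,p)+\epsilon_{ik}$.*

Call $(i,j)$ *good* if $|\nabla_et|\le1$ and $|t_{c_{ij}}-t_{p_{ij}}|<b_j$. By (3), this fails with probability at most $\epsilon_{ij}$. If $(i,j)$ and $(i-1,j)$ are both good, then $(i,j)$ is not open, which gives the first claim. If $(i,k)$ is good, then $W_{ik}$ lies within $b_{k+1}/L$ of $t_p$. There (3) gives $|\Phi'|\le2\eta_{k+1}(t_p-t_c)$, which proves the second.

**(L3)** *For $0\le j\le k$,*
$$\sum_{\alpha\text{ of scale }j}|\nabla_eg_\alpha|\le8L^2B^{j+2}\epsilon_{Lj}.$$

The quantity $\nabla_eg_\alpha$ is the expected signed integral of $\Phi'$ between $t_q$ and $t_p$, restricted to $I_\alpha\setminus\bigcup_iW_{ij}$. If $(L,j)$ is good, then $t_p$ and $t_q$ are within $3(L-1)b_j+b_j+1$ of the center of the last open window. The integral then vanishes. Otherwise, for non-root nodes, the total length involved is at most $8L^2b_{j+1}$. At the root, the integral is bounded by $M\le B^D$ for the main target, and by $2b_{k+1}/L$ for an auxiliary one.

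**(L4)** *There are numbers $\zeta_\alpha\ge0$ at the leaves such that $\sum\zeta_\alpha\le64L^4B^2v_e$ and*
$$2\xi|\nabla_ef_\alpha|\le\xi^2a_\alpha+\zeta_\alpha\qquad\text{for }\xi=2^{-L},2^{-L+1},\dots,2^L .$$
*If the root is itself a leaf, replace $a_\alpha$ here by $2h_0(c,p)+z_e$.*

Let $\ell_\alpha$ be the length of the part of $I_\alpha$ between $t_p$ and $t_q$. Take $\zeta_\alpha=\mathbb E\ell_\alpha^2$, and use $2\xi\ell_\alpha\le\xi^2+\ell_\alpha^2$ and $\sum\ell_\alpha\le\min\{|\nabla_et|,8L^2B\}$. If the root is a leaf, use the support of $\Phi'$, of length $2B$, in place of $I_\alpha$. By (3), the expected supremum of $|\Phi'|$ between $t_p$ and $t_q$ is then at most $2h_0(c,p)+z_e$.

**The program.** The procedure does not know $t$. It treats the non-root masses and values, and the $\zeta_\alpha$, as unknowns subject to (L1)–(L4). Nodes of different arrays share their mass and their value at each vertex whenever the formulas for their sets $I_\alpha$ are identical.

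Each tree has at most $L^{D+2}=\mathrm{poly}(M)$ nodes. After adding variables for absolute values, we have a linear system of polynomial size in the unknowns and $(m,z,v,h)$ jointly. Every moment vector extends to a solution.

If the input vector does not extend, Farkas' lemma gives a separating inequality, and we reject. Taking an extreme ray of the Farkas cone makes its bit length $\mathrm{poly}(M)$.

Otherwise fix a solution. By (10) and (L1)–(L2), the children of the root have masses $\lesssim L\mu_{i_0}$, and these masses are at most $a$. So (T) holds. Moreover, for $i\ge i_0$,
$$\sum_{\alpha\text{ of scale }j}\ \sum_{i'\ge i}a_{\alpha i'}\lesssim L^4(\mu_i+z_e).\tag{11}$$
For $i>i_0$ this follows from (L2). For $i=i_0$, apply (T) below each child of the root.

In (L4), the ratio $|\nabla_ef_\alpha|/a_\alpha$ is at most $2^L$, by (L1) or (4). If it is at least $2^{-L}$, choose $\xi$ between half this ratio and the ratio itself. In either case $(\nabla_ef_\alpha)^2/a_\alpha\le2\zeta_\alpha+4^{-L}a_\alpha$. This includes a root that is a leaf, since $2h_0(c,p)+z_e\le a$. Hence
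$$\sum_{\text{leaves}}(\nabla_ef_\alpha)^2/a_\alpha\lesssim L^4B^2\bar v_e.\tag{12}$$

Now draw fresh offsets, one collection for each position in the tree, shared by all vertices and arrays of this target. Let $T^\Sigma(p)$ be the root output (7) for array $\Sigma$ and values $f_\alpha(p)$. Define
$$T(p)=\int_0^1T^{\Sigma(p,R)}(p)\,dR .$$
All integrals used are sums with polynomially many terms. Lemma 2(a) gives (8). It also gives $\mathbb ET=f/a$ conditionally on the *past*, meaning everything before these offsets were drawn.

If no target rejects, accept and return the main output as $\tau$. Acceptance is decided before the main offsets are drawn. This proves the claims on running time, unbiasedness and $\|\tau-m\|_\infty$.

#### Step 5. Changing the vertex or one landmark

Fix a target and one of its edges $e=pq$, and condition on the past.

*Changing the vertex.* For a fixed array of $e$, pass from the inputs at $q$ to those at $p$ in two stages.

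First change the remainders $g_\alpha$ one at a time, in increments of at most $a_\alpha B^j$. By Lemmas 1(b) and 2(c), the root changes with probability
$$\lesssim\sum_j\sum_{\alpha\text{ of scale }j}\frac{L|\nabla_eg_\alpha|}{aB^j}.$$
Then change all the leaves, and apply Lemma 2(b). Using (L3), (10) and (12), we obtain $\nabla_eT^\Sigma=J^\Sigma+S^\Sigma$ with
$$\mathbb P(J^\Sigma\ne0)\lesssim L^4B^2\bar z_e/a,\qquad\mathbb E(S^\Sigma)^2\lesssim L^8B^2\bar v_e/a.\tag{13}$$

*Changing one landmark.* Take two consecutive arrays of $e$ that differ only in entry $(i,j)$, and evaluate both at $q$. The nodes of scale at least $j$ have the same masses and values in both trees. For each $\alpha$ of scale $j$, so do the subtrees $\alpha i'$ with $i'<i$.

In the outer floor of (7) at $\alpha$, the terms with $i'<i$ are therefore common to both trees. Their sum takes at most $L+1$ values. In either tree, $y_0$ and the terms with $i'\ge i$ sum to the same number
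$$\frac{f_\alpha-\sum_{i'<i}f_{\alpha i'}}{a_\alpha B^j},$$
up to an error of at most $2\sum_{i'\ge i}w_{i'}$. Here each inner floor contributes error at most $1$, and each child contributes error at most $2L/B\le1$ by Lemma 2(a).

Averaging over $o_0$, the two outputs at $\alpha$ differ with probability $\lesssim L\sum_{i'\ge i}(w_{i'}+w'_{i'})$, where $w$ and $w'$ are the weights in the two trees. They differ by at most $4LB^j$.

Let $\Delta_{ij}$ be the largest absolute change at the root caused by replacing entry $(i,j)$, over the at most $2L^3$ intervals of $R$. Lemma 2(b), Lemma 2(c) and (11) give
$$\mathbb P(\Delta_{ij}\ne0)\lesssim\frac{L^8(\mu_i+z_e)}a,\qquad\mathbb E\Delta_{ij}^2\lesssim\frac{L^{14}B^{2j}(\mu_i+z_e)}a.\tag{14}$$

#### Step 6. The recursion contracts

We prove, in the order of construction, that every target has on each of its edges a decomposition $\nabla_eT=J+S$ with
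$$\mathbb P(J\ne0)\le\beta\bar z_e/a,\qquad\mathbb ES^2\le\beta\bar v_e/a.\tag{15}$$
We set $J=S=0$ if the procedure rejects before producing $T$.

Telescoping through the arrays of $e$ gives
$$\nabla_eT=\int_0^1\big(J^{\Sigma(p,R)}+S^{\Sigma(p,R)}\big)\,dR+\sum_{i,j}V_{ij},\qquad|V_{ij}|\le\pi_{ij}\Delta_{ij},$$
where $\pi_{ij}$ is the measure of $\{R:c_{ij}(p,R)\ne c_{ij}(q,R)\}$. The sum has at most $L^2$ terms. It is empty for the first targets, whose root scale is $-1$.

Suppose $z_e\le\mu_i$, and let $\mathcal C=\mathcal C_{ij}(p)\cup\mathcal C_{ij}(q)$, so that $|\mathcal C|\le2L$. By (4), both endpoints lie in the domain of $(i,j,c)$ for each $c\in\mathcal C$. Thus $e$ is an edge of each of these earlier targets. By induction, $\nabla_eT_{ijc}=J_{ijc}+S_{ijc}$, and (15) holds with root mass $B\mu_i$.

When the two landmarks differ, the earlier one passes (9) at one endpoint and fails at the other. Hence
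$$\pi_{ij}\le LB^{-j}\sum_{c\in\mathcal C}|\nabla_eT_{ijc}|.\tag{16}$$

Let $J$ be the sum of

- the integral of $J^{\Sigma(p,R)}$;
- the terms $V_{ij}$ with $z_e>\mu_i$;
- the terms $V_{ij}$ with $z_e\le\mu_i$ and $J_{ijc}\ne0$ for some $c\in\mathcal C$.

Let $S$ be the rest. The variables $J_{ijc}$ and $S_{ijc}$ belong to the past, and (13) and (14) hold conditionally on the past. Therefore
$$a\,\mathbb P(J\ne0)\lesssim L^7B^2\bar z_e+L^{10}z_e+\sum_{i,j}L\,\frac{\beta\bar z_e}{B\mu_i}\,L^8\mu_i\lesssim\Big(L^7B^2+\frac{L^{11}\beta}B\Big)\bar z_e .$$

For the terms left in $S$, inequality (16) holds with $S_{ijc}$ in place of $\nabla_eT_{ijc}$. Jensen's inequality and Cauchy–Schwarz give
$$a\,\mathbb ES^2\lesssim L^8B^2\bar v_e+L^2\sum_{i,j}\frac{L^2}{B^{2j}}\cdot L^2\frac{\beta\bar v_e}{B\mu_i}\cdot L^{14}B^{2j}\mu_i\lesssim\Big(L^8B^2+\frac{L^{22}\beta}B\Big)\bar v_e .$$

With $B=L^{23}$ and $\beta=L^{55}$, both coefficients are $O(L^{54})$, with constants independent of the stage of the induction. They are therefore at most $\beta$, which proves (15). The main target has $a=1$, and Theorem 4 follows. ∎
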